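# Ordering the Runs to Maximize the Input Entropy of $k$-Deletion/Insertion Channels at Low Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input entropy of a received word measures the receiver's uncertainty about what was sent. For one deletion or one insertion under uniform transmission, it is known to depend on the lengths of the runs but not on their order. We ask which order maximizes it when there are $k$ errors. We consider $q$-ary words of length $m$ with $R$ runs, where $q$ and $r=\lfloor m/R\rfloor$ are fixed and $R$ is large. The two channels give opposite answers.

For the $k$-deletion channel we determine all maximizers when $k\le (q-1)r$, and also when $q=2$, $r\ge3$ and $k\le 2r-1$. Their long and short runs are mixed as in a Sturmian word: for every $j\le k$, any two blocks of $j$ consecutive runs differ in length by at most one. For the binary $k$-insertion channel with $r\ge3$ and $r<k\le m^\gamma$, where $\gamma<(r-2)/(r-1)$ is fixed, the maximizer is unique up to reversal and complementation, and its long runs form a single block. For binary words with $r\ge3$, both phenomena persist in approximate form at small constant error rates.

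## I. Introduction

Deletions and insertions are common errors in DNA storage and in communication without reliable synchronization. The uncertainty that they leave depends strongly on the received word. Singhvi, Sabary, Bar-Lev and Yaakobi [1] studied this dependence through the *input entropy*, the entropy of the transmitted word given the received one, for channels that make exactly $k$ deletions or exactly $k$ insertions.

For $k=1$, they showed that permuting the run lengths of a word leaves its input entropy unchanged. They also showed that, for a given length and number of runs, both channels have the same maximizers. These are the *balanced* words, whose run lengths differ by at most one.

A balanced word has long and short runs, which can usually be arranged in exponentially many ways. This paper asks how additional errors break the tie. In the ranges that we study, the deletion channel favors spreading the long runs evenly, while the insertion channel favors collecting them together. With four runs of length $3$ and four of length $4$, the two shapes are
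$$(4,3,4,3,3,4,3,4)\qquad\text{and}\qquad(3,4,4,4,4,3,3,3).$$

Section II motivates the question. Section III defines the problem, reviews earlier work and lists the results. Section IV expands the input entropy over blocks of consecutive runs. Sections V and VI treat the deletion and insertion channels, respectively. Section VII gives open problems.

## II. Motivation

Under uniform transmission, the input entropy of a word for either channel equals its output entropy for the other [1, Lemma 1]. Averages of output entropies form the conditional term of the mutual information. Input distributions for the deletion channel are often designed through their run lengths, as in [6]. Fixing these lengths and varying only their order isolates the effect of correlations between runs on the conditional term.

The input entropy was also proposed in [1] as a score for choosing among noisy reads. For $k=1$, the run-length histogram determines this score. Our results identify the leading information that the histogram misses for larger $k$.

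## III. Preliminaries and Problem Statement

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$. Logarithms are binary, and $F(z)=z\log z$ with $F(0)=0$. Let $\Sigma^m_{q,R}$ be the set of words of length $m$ with $R$ runs. The *profile* of a word is its vector of run lengths. For a profile $w$, let $\tilde w$ be its reversal, and let $\langle w\rangle$ be the word with profile $w$ whose $i$-th run has symbol $i-1 \bmod q$.

An *embedding* of one word in another is an increasing, symbol-preserving map of positions. We write $\omega(u,x)$ for the number of embeddings of the shorter of $u,x$ in the longer.

The channel $k$-Del deletes $k$ uniformly chosen symbols. The channel $k$-Ins inserts $k$ independent uniform symbols at a uniformly chosen set of output positions. Inputs are uniform throughout, and $m$ denotes the *output* length.

A *pattern of size $j$* on a word $u$ is a way of undoing $j$ errors:

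- For $k$-Del, it is a tuple of words $(g_0,\dots,g_{|u|})$ of total length $j$. It *produces* $x=g_0u_1g_1\cdots u_{|u|}g_{|u|}$.
- For $k$-Ins, it is a set of $j$ positions of $u$. It produces the word $x$ obtained by deleting them.

On a word of length $\ell$, the number of such patterns is $Z_j(\ell)=q^j\binom{\ell+j}{j}$ or $Z_j(\ell)=\binom{\ell}{j}$, respectively. The patterns that produce $x$ correspond to the embeddings counted by $\omega(u,x)$.

Let $X$ be produced by a uniform pattern of size $k$ on $y\in\Sigma_q^m$. By [1, Lemmas 2 and 3], the input entropy of either channel is
$$\mathsf H^{\mathsf{In}}(y)=\log Z_k(m)-\Lambda(y),\qquad \Lambda(y)=\mathbb E\log\omega(y,X)=\frac{1}{Z_k(m)}\sum_xF(\omega(y,x)).$$

**Problem 1.** For each channel, find the words of $\Sigma^m_{q,R}$ that maximize $\mathsf H^{\mathsf{In}}$, or equivalently minimize $\Lambda$. In particular, determine the order of their runs.

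Put
$$r=\lfloor m/R\rfloor,\qquad s=m-rR,\qquad \theta=(m-1)/R,\qquad \delta=k/m.$$
A *balanced* profile has $s$ *long* entries $r+1$ and $R-s$ *short* entries $r$. A *$j$-sum* of a profile is a sum of $j$ consecutive entries. For $h<R$, a profile is *$h$-balanced* if:

1. for each $j\le h$, any two $j$-sums differ by at most one;
2. for each $j<h$, the first and last $j$-sums are both at least as large as every $j$-sum between them.

Thus $1$-balanced means balanced.

The *Sturmian profile* $\mathbf r^*$ is defined by $r_1^*+\dots+r_i^*=\lfloor i\theta\rfloor+1$ for $1\le i\le R$. For $j<R$, its $j$-sums are as follows:
$$\text{first: }\lfloor j\theta\rfloor+1,\qquad \text{last: }\lceil j\theta\rceil,\qquad \text{all others: }\lfloor j\theta\rfloor\text{ or }\lceil j\theta\rceil. \tag{1}$$
Hence it is $h$-balanced for every $h<R$. The *sorted profile* is
$$\mathbf r^\dagger=(r,\underbrace{r+1,\dots,r+1}_{s},\underbrace{r,\dots,r}_{R-s-1}).$$

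A word is *$k$-separated* if equal symbols at distance at most $k$ always belong to the same run. If $\mathbf r$ is balanced, then $\langle\mathbf r\rangle$ is $(q-1)r$-separated.

The positive constants $c,C,\delta_0$ and all implied constants depend only on $q$ and $r$. "Bounded" means bounded in terms of $q$ and $r$. Asymptotic estimates assume $\delta\le\delta_0$ with $\delta_0$ sufficiently small. Since $k\ge1$, this also makes $R$ large.

### A. Related Work

Atashpendar et al. proved that constant words minimize the binary deletion input entropy for $k\le2$ [2], and for fixed $m$ and sufficiently large $k$ [3]. Problem 1 was solved for $k=1$ in [1]. Ma and Zhang [4] found the binary maximizers for $k=2$ with no constraint on the number of runs. The two-deletion formulas in [1, Theorem 3] and [4, Lemma 3.1] already show a dependence on adjacent run lengths, but those papers do not optimize it at fixed $R$.

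Liron and Langberg [5] studied the number of subsequences of a binary word, which is the support size of the posterior for $k$-Ins. When $R$ divides $m$, they showed that equal runs maximize it.

Sturmian words and their balance property are described in [7, Chapter 2]. The principle that convex interactions select such arrangements goes back to Hubbard [8], Pokrovsky and Uimin [9], and Hajek [10]. Lemma 5 is a finite, quantitative form of that principle. The telescoping in Theorem 1 is in the spirit of Birch's bounds for hidden Markov chains [11].

### B. Our Contributions

1. **An expansion of the input entropy.** For both channels, every word and every $k$, we write $\Lambda$ as a sum of conditional mutual informations (Theorem 1).
2. **Deletions mix the runs.** For fixed $q,r$, large $R$ and $k\le(q-1)r$, the maximizers are exactly the $k$-separated words with $k$-balanced profile. For $q=2$, $r\ge3$ and $k\le2r-1$, they are exactly the words with $k$-balanced profile (Theorem 2).
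3. **Insertions sort the runs.** Let $q=2$, fix $r\ge3$ and $\gamma<(r-2)/(r-1)$, and let $R$ be large. For $r<k\le m^\gamma$, the only optimal profiles are $\mathbf r^\dagger$ and its reversal (Theorem 4).
4. **Small constant error rates.** For $q=2$, $r\ge3$ and $k\le\delta_0m$, we bound how far a maximizer can depart from these two shapes (Theorems 3 and 4).

## IV. Characterization of the Input Entropy

The *window* $y_{[a,b]}$ is the factor of $y$ formed by runs $a,\dots,b$. The random pattern on $y$ restricts to each window. For $k$-Del, the restriction includes the gaps at both ends of the window. Let $X_{a,b}$ be the word that the restriction produces.

The *placement* $\Pi_i$ of run $i$ is, for $k$-Del, the set of positions that it occupies in $X_{a,b}$. For $k$-Ins, it is the set of its deleted positions. Define
$$J(y_{[a,b]})=I(\Pi_a;\Pi_b\mid X_{a,b})\ge0.$$
Given the channel and $q,m,k$, this depends only on the window as a word. It is invariant under reversal and renaming of symbols. For a profile $w$, put $J(w)=J(\langle w\rangle)$, so that $J(\tilde w)=J(w)$.

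**Theorem 1.** For both channels and every $y\in\Sigma^m_{q,R}$,
$$\sum_{i=a}^bJ(y_{[a,i]})=H(\Pi_a\mid X_{a,b}),\qquad \Lambda(y)=\sum_{1\le a\le b\le R}J(y_{[a,b]}).$$

*Proof.* Let $e_{a,b}=\mathbb E\log\omega(y_{[a,b]},X_{a,b})$, with $e_{a,b}=0$ for $a>b$. Restricted patterns of equal size are equally likely. Hence, given $X_{a,b}$, the restricted pattern is uniform among those producing it.

Among these, the patterns that place run $a$ as the true one does correspond to the patterns on $y_{[a+1,b]}$ that produce $X_{a+1,b}$. The analogous statement holds when run $b$, or both end runs, are prescribed. Therefore $H(\Pi_a\mid X_{a,b})=e_{a,b}-e_{a+1,b}$, and for $a<b$,
$$H(\Pi_a\mid X_{a,b},\Pi_b)=e_{a,b-1}-e_{a+1,b-1}=H(\Pi_a\mid X_{a,b-1}).$$
The first identity follows by telescoping. The second follows by taking $b=R$ and summing over $a$. ∎

For a word $u$, let $I_x$ be the mutual information between the placements of its first and last runs under a uniform pattern producing $x$. Put
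$$\Gamma_j(u)=\sum_x\omega(u,x)I_x,\qquad \kappa_j=\binom kj\Big/Z_j(m),$$
where $x$ ranges over the words produced by patterns of size $j$. For bounded $j\le k$, we have $\kappa_j=\Theta(\delta^j)$.

**Lemma 1.** Let $N$ be the size of the pattern restricted to a window $u$. If $|u|$ and $j\ge1$ are bounded, then $\mathbb E[N\,\mathbb I_{N\ge j}]=O(\delta^j)$. If also $\Gamma_i(u)=0$ for all $i<j$, then
$$J(u)=\kappa_j\Gamma_j(u)+O(\delta^{j+1}).$$

*Proof.* Choosing $j$ of the $k$ errors at random gives a uniform pattern of size $j$. Hence, for a window of any length,
$$\mathbb E\binom Nj=\kappa_jZ_j(|u|). \tag{2}$$
The first assertion follows since $N\le j\binom Nj$ for $N\ge j$.

For $N>j$ we have $\binom Nj\le(j+1)\binom N{j+1}$. So (2) also shows that each restricted pattern of size $j$ has probability $\kappa_j+O(\delta^{j+1})$. Larger patterns contribute $O(\delta^{j+1})$ to $J(u)$, because $I_x\le\log\omega(u,x)\le|u|+N$. ∎

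The next two lemmas compute the leading coefficients for the two channels.

**Lemma 2.** Consider $k$-Del. Let $u$ have profile $(w_1,\dots,w_L)$ with $L\ge2$, and let $j\le L$. Assume either that $u$ is $j$-separated, or that $q=2$, $w_i\ge r\ge3$ for all $i$, and $j\le2r-1$. If $j<L$, then $\Gamma_j(u)=0$. If $j=L$, then
$$\Gamma_L(u)=M\big[F(w_1+V+w_L+1)-F(w_1+V+1)-F(V+w_L+1)+F(V+1)\big], \tag{3}$$
where $V=w_2+\dots+w_{L-1}$ and $M$ is a positive integer depending only on $(w_2,\dots,w_{L-1})$.

*Proof.* Fix a supersequence $x$ of length $|u|+j$. If some run has the same placement in all embeddings, the choices on its two sides are independent and $I_x=0$. Assume that there is no such run.

Let $U_i$ be the set of positions used by run $i$ in at least one embedding. Then $|U_i|\ge w_i+1$. Let $\lambda$ and $\mu$ be the leftmost and rightmost embeddings. Each places every run on consecutive occurrences of its symbol. They differ on every run, so $\lambda(t)<\mu(t)$ for all $t$.

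*Step 1: the sets $U_i$ are disjoint.* An embedding maps $t$ into $[t,t+j]$, which settles the separated case.

In the binary case, call run $i\le L-2$ *advanced* if the $\mu$-image of its last index is at least the $\lambda$-image of the first index of run $i+2$. If two of the sets intersect, then some run is advanced.

If run $i$ is advanced, use $\lambda$ on runs $1,\dots,i+1$ and then $\mu$ on runs $i+1,\dots,L$. This shows that $x$ contains $u$ with run $i+1$ doubled. Two consecutive advanced runs would thus give $x$ at least $r$ extra copies of each symbol, contradicting $j<2r$.

Now count the positions in $\operatorname{im}\mu\setminus\operatorname{im}\lambda$, of which there are at most $j$. Suppose that run $i$ is not advanced. The $\mu$-image of its last index lies after the $\lambda$-image of run $i$, and before that of run $i+2$ if this run exists. It is therefore counted. If, in addition, run $i-1$ is advanced, the same holds for the whole $\mu$-image of run $i$.

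An advanced run and its successor thus contribute at least $3$ positions together, and every other run contributes at least one. The existence of an advanced run would give $j>L$, which proves disjointness.

It follows that $|u|+j\ge|u|+L$, proving the assertion for $j<L$.

*Step 2: the case $j=L$.* The sets $U_i=\{p_{i,0}<\dots<p_{i,w_i}\}$ now partition the positions of $x$. An embedding omits one element $p_{i,o_i}$ from each. The embedding $\lambda$ omits the last elements and $\mu$ omits the first. Hence $p_{i,w_i-1}<p_{i+1,0}$ and $p_{i,w_i}<p_{i+1,1}$.

If $p_{i,w_i}<p_{i+1,0}$ for some $i$, no constraint links $o_i$ and $o_{i+1}$, so $I_x=0$. Otherwise,
$$p_{i,w_i-1}<p_{i+1,0}<p_{i,w_i}<p_{i+1,1}\qquad(1\le i<L). \tag{4}$$
The constraints are then that $o_i=w_i$ or $o_{i+1}=0$, for each $i$. There is exactly one solution for each value of $\sum_i o_i$ in $\{0,\dots,|u|\}$.

Among these $|u|+1$ solutions, $o_1=w_1$ occurs $V+w_L+1$ times, $o_L=0$ occurs $w_1+V+1$ times, and both hold $V+1$ times. Every other value of $o_1$, of $o_L$, or of the pair occurs at most once. Thus $\omega(u,x)I_x$ equals the bracket in (3).

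Let $M$ count the interleavings of the chains $p_{i,0}<\dots<p_{i,w_i}$ that satisfy (4). Each defines a word $x$ in which no run has a fixed placement. By Step 1, this word determines the interleaving, so exactly $M$ words contribute.

The first $w_1$ and last $w_L$ places of an interleaving are forced, so $M$ does not depend on $w_1$ or $w_L$. To see that $M\ge1$, start with the real numbers $p_{i,e}=w_1+\dots+w_{i-1}+e$. Decrease each $p_{i,0}$ by $1/3$ and increase each $p_{i,w_i}$ by $1/3$. The resulting order satisfies (4). ∎

**Lemma 3.** Consider $k$-Ins with $q=2$ and $r\ge3$. Let $u$ have profile $w\in\{r,r+1\}^L$ with $L\ge2$. Then $\Gamma_j(u)=0$ for $j\le r$, and
$$\Gamma_{r+1}(u)=\begin{cases}F(w_1+w_3)-F(w_1)-F(w_3),&L=3,\ w_2=r,\\0,&\text{otherwise.}\end{cases}$$

*Proof.* Let $x$ be a subsequence of length $|u|-j$, where $j\le r+1$. If each index of $x$ is mapped into the same run by all embeddings, the placements are independent and $I_x=0$.

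Otherwise some index $t$ has images in two runs. Both images lie in $[t,t+j]$. Hence $j=r+1$, the images are $t$ and $t+r+1$, and they enclose a short run, say run $i$. The first embedding fixes the prefix of $x$ through $t$, and the second fixes its suffix from $t$. So $x$ is obtained by deleting run $i$ and one neighboring symbol.

This word has $L-2$ runs, and only its $(i-1)$-st run is longer than $r+1$, since $2r-1>r+1$. A pattern producing it must delete exactly one whole run, because $2r>j$. That run must be interior, and the position of the merged run shows that it is run $i$. The remaining deletion can be any of the $w_{i-1}+w_{i+1}$ symbols of the neighboring runs.

Both end placements therefore vary only when $L=3$. In that case, with $\omega=w_1+w_3$, we have $\omega H(\Pi_1)=F(\omega)-F(w_3)$, $\omega H(\Pi_3)=F(\omega)-F(w_1)$ and $\omega H(\Pi_1,\Pi_3)=F(\omega)$. ∎

For a profile $\mathbf r$, define the truncated sum
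$$\Lambda_h(\mathbf r)=\sum_{L=1}^h\sum_{i=0}^{R-L}J(r_{i+1},\dots,r_{i+L}).$$
Set $K=16r$ and $\varepsilon=m\delta^{2r}\log(1/\delta)$. The Appendix proves that, for $q=2$, both channels and every balanced $\mathbf r$,
$$\Lambda(\langle\mathbf r\rangle)\le\Lambda_K(\mathbf r)+O(\varepsilon). \tag{5}$$

We next reduce Problem 1 to balanced profiles. Let $\beta=\beta(y)$ be the total length of the runs of $y$ whose lengths are not in $\{r,r+1\}$.

**Lemma 4.** Let $h\le K$, and assume $q=2$ or $h\le2$. For both channels and every $y\in\Sigma^m_{q,R}$, there is a balanced profile $\mathbf r$, differing from the profile of $y$ in $O(\beta)$ entries, such that
$$\Lambda(y)\ge\Lambda_h(\mathbf r)+c\,\delta\beta.$$

*Proof.* Consider a single run of length $\ell$. Put $\ell'=\ell+1$ for $k$-Del and $\ell'=\ell$ for $k$-Ins. Let $A$ count the copies of its symbol that the restricted pattern adds or removes. By (2), $\mathbb EA=\kappa_1\ell'$ and $\mathbb E[A(A-1)]\le2(\mathbb EA)^2$.

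The embedding number is $\binom{\ell+A}{A}$ or $\binom\ell A$, so it lies between $(\ell'/A)^A$ and $(\ell')^A$. Jensen's inequality gives $\mathbb E F(A)\le\mathbb EA\cdot\log(\mathbb E[A^2]/\mathbb EA)$. Consequently,
$$\kappa_1\ell'\log\frac{\ell'}{1+2\kappa_1\ell'}\le J(\ell)\le\kappa_1F(\ell'). \tag{6}$$

Let $\bar J$ be the affine function agreeing with $J$ at $r$ and $r+1$. Then $\bar J(\ell)\le C\kappa_1\ell$ for all $\ell\ge1$. For small $\delta$ and all $\ell$ above a constant $\ell_0$, (6) gives $J(\ell)\ge(C+1)\kappa_1\ell$. For $\ell\le\ell_0$, it gives $J(\ell)=\kappa_1F(\ell')+O(\delta^2)$, and $F$ is strictly convex. In both cases,
$$J(\ell)-\bar J(\ell)\ge c\,\delta\ell\qquad(\ell\notin\{r,r+1\}).$$
The single-run terms of $\Lambda(y)$ therefore exceed those of any balanced profile by at least $c\delta\beta$.

To obtain $\mathbf r$, replace each exceptional entry by $r$. Then restore the total length by switching at most $r\beta$ entries between $r$ and $r+1$.

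An unaltered window of at most $h$ runs contributes equally to $\Lambda(y)$ and $\Lambda_h(\mathbf r)$, since its profile determines it up to renaming. There are $O(\beta)$ altered windows with $2$ to $h$ runs. Each has $\Gamma_1=0$, because with a single error only one run can have a varying placement. Each thus contributes $O(\delta^2)$ to $\Lambda_h(\mathbf r)$. All remaining terms of $\Lambda(y)$ are nonnegative. ∎

## V. Extremum Values for the $k$-Deletion Channel

### A. Comparing Balanced Profiles

In blocks of a balanced profile, write $0$ for a short entry and $1$ for a long entry. Let $\nu_w$ be the total number of occurrences of the block $w$ in $\mathbf r$ and $\tilde{\mathbf r}$. For the empty block, this number is $2(R+1)$. A star marks the same quantity for $\mathbf r^*$. Put
$$d_L=\sum_{|w|=L}|\nu_w-\nu_w^*|,$$
so that $d_1=0$. Let $P_j$ and $S_j$ be the first and last $j$-sums of $\mathbf r$, with $P_0=S_0=0$.

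**Lemma 5.** Let $2\le L<R$. Suppose that $\psi:\{0,1\}^L\to\mathbb R$ satisfies
$$\psi(avb)=\psi(0v0)+\alpha_va+\alpha'_vb+\alpha''_vab\qquad(a,b\in\{0,1\}),$$
with $\alpha_v,\alpha'_v,\alpha''_v>0$ for every $v$. There are $c_\psi,C_\psi>0$, depending only on $\psi$, such that every balanced profile satisfies
$$\sum_{|w|=L}\psi(w)(\nu_w-\nu_w^*)\ge c_\psi d_L-C_\psi D,\qquad D=d_1+\dots+d_{L-1}.$$

*Proof.* For $|v|=L-2$, put
$$T_v=\sum_{a,b}\nu_{avb},\qquad A_v=\nu_{1v0}+\nu_{1v1},\qquad B_v=\nu_{0v1}+\nu_{1v1}.$$
These three quantities and $\nu_{1v1}$ determine the four counts $\nu_{avb}$ linearly. Moreover,
$$\sum_w\psi(w)\nu_w=\sum_v\big(\psi(0v0)T_v+\alpha_vA_v+\alpha'_vB_v+\alpha''_v\nu_{1v1}\big).$$
It suffices to show that $T_v-T_v^*=O(D)$, and that each of $A_v,B_v,\nu_{1v1}$ is at least its starred value minus $O(D)$. Indeed, each of the latter three differences is then at least its absolute value minus $O(D)$.

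Let $p_w$ count how many of $\mathbf r,\tilde{\mathbf r}$ begin with $w$. Then
$$p_v=\nu_v-\nu_{0v}-\nu_{1v},\quad T_v=\nu_v-p_v-p_{\tilde v},\quad B_v=\nu_{v1}-p_{v1},\quad A_v=B_{\tilde v}.$$
This proves the assertion about $T_v$. Also, $\nu_{1v1}\ge\max(0,A_v+B_v-T_v)$. Equality holds for $\mathbf r^*$, since by (1) at least one of $\nu^*_{0v0},\nu^*_{1v1}$ is zero.

It remains to prove $B_v\ge B_v^*-O(D)$. For $D\ge1$, this follows from $p_{v1}\le2$.

Suppose that $D=0$, and put $j=L-1$. The two profiles have the same multiset of $i$-sums for each $i\le j$. They also have $p_v=p_v^*$ for all $|v|=j-1$. After reversing $\mathbf r$ if necessary, they agree in their first $j-1$ and last $j-1$ entries. It is enough to show that $P_j\le P_j^*$ and $S_j\le S_j^*$, since these imply $p_{v1}\le p^*_{v1}$.

By (1), the first inequality always holds, and the second holds unless $j\theta$ is an integer. In that case, let $g\le j$ be the least positive integer with $g\theta$ integral. In both profiles, one $g$-sum equals $g\theta+1$ and all others equal $g\theta$.

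- If $g<j$, the exceptional sum is the first in both profiles. Their $g$-sums then agree term by term, as do their first $g$ entries. Hence $\mathbf r=\mathbf r^*$.
- If $g=j$, then $P_i^*=S_i^*$ for $i<j$, so reversing $\mathbf r$ preserves the agreement at both ends. Choose an orientation in which the exceptional sum is not the last. Then $S_j=S_j^*$. ∎

**Lemma 6.** For $h<R$, a balanced profile is $h$-balanced if and only if $d_1=\dots=d_h=0$.

*Proof.* The total of all $j$-sums is $\sum_{i=0}^{j-1}(m-P_i-S_i)$. Condition 2 in the definition says that $P_j+S_j$ is the sum of the two largest $j$-sums.

Suppose that $d_1=\dots=d_h=0$. The multisets of $j$-sums agree with those of $\mathbf r^*$ for $j\le h$. Their totals give $P_j+S_j=P_j^*+S_j^*$ for $j<h$. Hence both conditions pass from $\mathbf r^*$ to $\mathbf r$.

Conversely, let $\mathbf r$ be $h$-balanced and let $j\le h$. If the multisets agree for all $i<j$, condition 2 shows that the $j$-sums have the same total. Condition 1 then shows that they form the same multiset. By induction, this holds for every $j\le h$.

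Now apply Lemma 5 for $L=2,\dots,h$, taking $\psi(w)$ to be the square of the number of long entries in $w$. Its left side is zero, so $d_2=\dots=d_h=0$ in turn. ∎

Call $h$ *admissible* if $h\le(q-1)r$, or if $q=2$, $r\ge3$ and $h\le2r-1$.

**Lemma 7.** Consider $k$-Del, and let $h\le k$ be admissible. Every balanced profile satisfies
$$\Lambda_h(\mathbf r)-\Lambda_h(\mathbf r^*)\ge c\sum_{L=2}^h\delta^Ld_L.$$
The left side is zero exactly when $\mathbf r$ is $h$-balanced.

*Proof.* By Lemmas 1 and 2, a block $w$ with $2\le L\le h$ entries has $J(w)=\kappa_L\Gamma_L(\langle w\rangle)+O(\delta^{L+1})$. In terms of actual run lengths, (3) equals
$$M\int_0^{w_1}\!\!\int_0^{w_L}F''(V+1+z+z')\,dz'\,dz.$$
Since $F''>0$ and $M$ does not depend on the end entries, Lemma 5 applies to $\Gamma_L$. Reversal invariance gives
$$2\big(\Lambda_h(\mathbf r)-\Lambda_h(\mathbf r^*)\big)=\sum_{L=2}^h\sum_{|w|=L}J(w)(\nu_w-\nu_w^*)\ge\sum_{L=2}^h\Big(c\delta^Ld_L-C\delta^L\sum_{i<L}d_i-C\delta^{L+1}d_L\Big).$$
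The negative coefficients of each $d_L$ total $O(\delta^{L+1})$, which proves the inequality. The equality case follows from the displayed identity and Lemma 6. ∎

### B. Maximum Input Entropy

For $q>2$, the symbols of the runs must also be chosen. The next lemma holds for all $m$ and $k$.

**Lemma 8.** Consider $k$-Del. Let $y$ and $y'$ have the same profile, and let $y'$ be $k$-separated. Then $\Lambda(y)\ge\Lambda(y')$, with equality if and only if $y$ is $k$-separated.

*Proof.* For $x\in\Sigma_q^{m+k}$, let $\omega_i(x)$ count the increasing maps $\eta$ such that $x_{\eta(t)}=y_t$ when $\eta(t)\le i$, and $x_{\eta(t)}=y'_t$ otherwise. Thus $\omega_0(x)=\omega(y',x)$ and $\omega_{m+k}(x)=\omega(y,x)$.

Fix $i\ge1$ and all symbols of $x$ except $x_i$. Consider the maps meeting these requirements at all other positions. Let $A$ count those avoiding $i$, and let $B_t$ count those with $\eta(t)=i$. Then $B_t=0$ unless $i-k\le t\le i$, and
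$$\omega_i(x)=A+\sum_{t:\,y_t=x_i}B_t,\qquad \omega_{i-1}(x)=A+\sum_{t:\,y'_t=x_i}B_t.$$
On this range of $t$, the partition by symbols of $y'$ is the partition into runs. It refines the partition by symbols of $y$. The function $z\mapsto F(A+z)-F(A)$ is strictly superadditive on positive arguments. Summing over $x_i$, and then over the other symbols, gives
$$\sum_xF(\omega_i(x))\ge\sum_xF(\omega_{i-1}(x)).$$
If $y$ is $k$-separated, the partitions coincide and equality holds at every step.

Otherwise, choose $t<i\le t+k$ in different runs with $y_t=y_i$. Let $x$ begin with $y_1\cdots y_{i-1}$ and continue after position $i$ with $y'_{t+1}\cdots y'_m$, padded arbitrarily. Then $B_t,B_i>0$, so step $i$ is strict. ∎

**Theorem 2.** Fix $q$ and $r$, and let $R$ be sufficiently large.

1. If $k\le(q-1)r$, the maximizers of $\mathsf H^{\mathsf{In}}_{k\text{-Del}}$ on $\Sigma^m_{q,R}$ are exactly the $k$-separated words with $k$-balanced profile.
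2. If $q=2$, $r\ge3$ and $k\le2r-1$, they are exactly the words with $k$-balanced profile.

In particular, $\langle\mathbf r^*\rangle$ is a maximizer for all these $k$ simultaneously.

*Proof.* The case $k=1$ is in [1], so let $k\ge2$. Since $k$ is bounded, $\delta\to0$ as $R\to\infty$.

For balanced $\mathbf r$, Lemma 2 shows that windows with more than $k$ runs contribute nothing. Hence $\Lambda(\langle\mathbf r\rangle)=\Lambda_k(\mathbf r)$. By Lemma 7, this is smallest exactly for the $k$-balanced profiles. In part 1, Lemma 8 identifies the optimal words with each profile. In part 2, the profile determines the word up to complementation.

If $y$ is not balanced, then $\beta\ge1$. Lemmas 4 and 7 with $h=2$ give $\Lambda(y)\ge\Lambda_2(\mathbf r^*)+c\delta$. On the other hand, Lemmas 1 and 2 give
$$\Lambda(\langle\mathbf r^*\rangle)=\Lambda_2(\mathbf r^*)+O(m\delta^3)=\Lambda_2(\mathbf r^*)+O(\delta^2).$$
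So $y$ is not a maximizer. ∎

**Remark 1.** Some restriction on $k$ and $r$ is necessary. Take $q=k=2$ and $R=m-1$, and let $i$ runs precede the unique run of length two. By [1, Theorem 3], $Z_2(m)\Lambda$ equals $F(i+3)+F(m+1-i)$ plus a term independent of $i$. The optimal position of that run is in the middle, whereas a $2$-balanced profile has it at an end.

**Theorem 3.** Let $q=2$, $r\ge3$ and $2r\le k\le\delta_0m$. Let $y$ maximize $\mathsf H^{\mathsf{In}}_{k\text{-Del}}$ on $\Sigma^m_{2,R}$. For each $h\le2r-1$, at most
$$Cm\delta^{2r-h}\log(1/\delta)$$
of the $h$-sums of its profile lie outside $\{\lfloor h\theta\rfloor,\lfloor h\theta\rfloor+1\}$. If this bound is below one, the profile is $h$-balanced. In particular, for every fixed $k\ge2r$ and sufficiently large $R$, it is $(2r-2)$-balanced.

*Proof.* By Lemmas 1 and 2, each window of $\langle\mathbf r^*\rangle$ with $2r$ to $K$ runs contributes $O(\delta^{2r})$. Thus (5) gives
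$$\Lambda(y)\le\Lambda(\langle\mathbf r^*\rangle)\le\Lambda_{2r-1}(\mathbf r^*)+O(\varepsilon).$$
Apply Lemmas 4 and 7 at depth $2r-1$. The resulting balanced profile $\mathbf r$ satisfies
$$\delta\beta+\sum_{L=2}^{2r-1}\delta^Ld_L=O(\varepsilon).$$
Hence $\beta+d_1+\dots+d_h=O(\varepsilon\delta^{-h})$. By (1), the number of exceptional $h$-sums of $y$ is at most $d_h+O(\beta)$, which proves the bound.

Choose $C$ so that the stated bound also dominates the integer $\beta+d_1+\dots+d_h$. If the bound is below one, this integer vanishes. Then $y$ has profile $\mathbf r$, and Lemma 6 applies. ∎

## VI. Extremum Values for the $k$-Insertion Channel

In this section $q=2$ and $r\ge3$. For a profile $\mathbf r$, let $\tau(\mathbf r)$ count the indices $i$ with $r_i\ne r_{i+1}$.

**Lemma 9.** Consider $k$-Ins with $r<k\le\delta_0m$. If $\mathbf r$ is balanced and is neither $\mathbf r^\dagger$ nor its reversal, then
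$$\Lambda_K(\mathbf r)\ge\Lambda_K(\mathbf r^\dagger)+c\,\delta^{r+1}\tau(\mathbf r).$$

*Proof.* The assumptions imply $s\ge1$ and $\tau=\tau(\mathbf r)\ge1$. For $2\le L\le K$, both profiles have $O(\tau)$ nonconstant blocks of length $L$. Both have $s-O(\tau)$ all-long blocks and $R-s-O(\tau)$ all-short blocks. Lemmas 1 and 3 therefore give
$$\Lambda_K(\mathbf r)-\Lambda_K(\mathbf r^\dagger)=\kappa_{r+1}\big(\mathcal E(\mathbf r)-\mathcal E(\mathbf r^\dagger)\big)+O(\delta^{r+2}\tau), \tag{7}$$
where $\mathcal E=n_0\chi_0+n_1\chi_1+n_2\chi_2$. Here $n_i$ counts the interior short runs with exactly $i$ long neighbors, and $\chi_i$ is the corresponding coefficient in Lemma 3.

The function $F(a+b)-F(a)-F(b)$ is positive and strictly increasing in each positive argument. Hence $0<\chi_0<\chi_1<\chi_2$. Write
$$\mathcal E=(n_0+n_1+n_2)\chi_0+(n_1+n_2)(\chi_1-\chi_0)+n_2(\chi_2-\chi_1).$$
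The three counts satisfy
$$n_0+n_1+n_2\ge\max(R-s-2,0),\qquad n_1+n_2\ge\mathbb I_{R-s\ge3},\qquad n_2\ge0. \tag{8}$$
For the second inequality, start at an interior short run and move toward a long run.

We claim that equality throughout (8) holds exactly for $\mathbf r^\dagger$ and its reversal. If $R-s\le2$, equality says that all short runs are end runs. If $R-s\ge3$, it says that both end runs are short, $n_1=1$ and $n_2=0$. A block of short runs between two long runs would give $n_2\ge1$ or $n_1\ge2$. So the short runs form two end blocks, exactly one of which is a single run. This proves the claim.

Let $\zeta\ge1$ be the total slack of $\mathbf r$ in (8). Then $\mathcal E(\mathbf r)-\mathcal E(\mathbf r^\dagger)\ge c\zeta$, while
$$\tau\le2+n_1+2n_2\le3+\zeta\le4\zeta.$$
Substitution in (7) completes the proof. ∎

**Theorem 4.** Let $q=2$, $r\ge3$ and $k\le\delta_0m$. The maximizers of $\mathsf H^{\mathsf{In}}_{k\text{-Ins}}$ on $\Sigma^m_{2,R}$ have the following properties.

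1. If $k\le r$, they are exactly the balanced words.
2. If $k>r$, the profile of every maximizer satisfies $\tau\le2+Cm\delta^{r-1}\log(1/\delta)$.
3. If $k>r$ and $Cm\delta^{r-1}\log(1/\delta)<1$, they are exactly the words whose profile is $\mathbf r^\dagger$ or its reversal.

For fixed $\gamma<(r-2)/(r-1)$ and sufficiently large $R$, part 3 covers all $k$ with $r<k\le m^\gamma$.

*Proof.* For $k\le r$, Lemma 3 gives $\Lambda(\langle\mathbf r\rangle)=\Lambda_1(\mathbf r)$ for every balanced $\mathbf r$. This value does not depend on the order of the runs. Lemma 4 with $h=1$ excludes all other words.

Let $k>r$, let $y$ be a maximizer, and take $\mathbf r$ from Lemma 4 with $h=K$. Put $\tau'=0$ if $\mathbf r$ is $\mathbf r^\dagger$ or its reversal, and $\tau'=\tau(\mathbf r)\ge1$ otherwise. Lemma 9 and (5) give
$$\Lambda_K(\mathbf r^\dagger)+c\delta\beta+c\delta^{r+1}\tau'\le\Lambda(y)\le\Lambda(\langle\mathbf r^\dagger\rangle)\le\Lambda_K(\mathbf r^\dagger)+O(\varepsilon).$$
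Thus $\beta+\tau'=O(m\delta^{r-1}\log(1/\delta))$. The profile of $y$ has at most $2+\tau'+O(\beta)$ changes, which proves part 2.

For a suitable $C$, the hypothesis of part 3 forces $\beta=\tau'=0$. The remaining words are related by reversal and complementation, so all of them are maximizers. The last assertion follows from $1-(1-\gamma)(r-1)<0$. ∎

## VII. Conclusion

For one error, the deletion and insertion channels have the same maximizers at every number of runs. Additional errors separate them. At leading order, the deletion channel couples the two ends of a window and penalizes making both of them long. The binary insertion channel penalizes a short run for having long neighbors. In the ranges treated here, the first effect produces Sturmian mixing and the second produces a sorted profile.

### A. Future Work and Open Problems

- **More deletions.** Theorem 2 limits $k$ in terms of $q$ and $r$, and Theorem 3 controls only windows of fewer than $2r$ runs. We do not know whether balance on arbitrarily long windows emerges as $k$ grows with $r$ fixed and $\delta\to0$.
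- **The range of sorting.** We do not prove that the exponent $(r-2)/(r-1)$ in Theorem 4 is optimal. A lower bound matching part 2 would determine the typical size of the blocks of equal runs.
- **Short runs and larger alphabets.** Our insertion results do not cover $r\le2$ or $q\ge3$.

## Appendix

**Claim.** For $q=2$, both channels and every balanced profile $\mathbf r$, inequality (5) holds.

*Proof.* Let $y=\langle\mathbf r\rangle$. Fix $a$ with $b=a+K-1<R$. Let $u=y_{[a,b]}$, and let $N$ be the size of the pattern restricted to $u$. The word $X_{a,b}$ is a prefix of $X_{a,R}$ whose length is determined by $N$. By Theorem 1,
$$\sum_{i>b}J(y_{[a,i]})=H(\Pi_a\mid X_{a,R})-H(\Pi_a\mid X_{a,b})\le I(\Pi_a;N\mid X_{a,R}).$$
It suffices to bound the right side by $O(\delta^{2r}\log(1/\delta))$ and sum over $a$.

Fix $X_{a,R}=x$. Identify the patterns producing $x$ with the embeddings $\eta$ of the shorter of $x,y_{[a,R]}$ in the longer. Call an embedding *light* if its pattern has $N<2r$. Such an embedding satisfies $0\le\eta(t)-t<2r$ for all $t\le|u|-2r$.

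Suppose that light embeddings exist, and let $\lambda,\mu$ be their pointwise minimum and maximum. On this range, the nondecreasing functions $\lambda(t)-t$ and $\mu(t)-t$ change value at most $4r-2$ times in total. Since $|u|\ge16r^2$, the range $r+2\le t\le|u|-2r$ contains $4r-1$ disjoint intervals of $3r+1$ indices. Both functions are constant on one of them, say $T$.

On $T$, the difference $d=\mu-\lambda$ is constant and less than $2r$. The factor of the shorter word indexed by $T$ is also a factor of the longer word, so it is a factor of $y$.

If $d>0$, this factor has period $d$, because $\mu(t)=\lambda(t+d)$ whenever $t,t+d\in T$. A change of symbol occurs within its first $r+2$ positions, and the same change recurs $d$ positions later. But two changes in the same direction in $y$ are at least $2r$ apart. Hence $d=0$.

We can therefore choose $t\in T$ and $p$, depending only on $x$, such that every light embedding has $\eta(t)=p$. Let $G$ be the event that light embeddings exist and the true embedding has $\eta(t)=p$. Then $G^c\subseteq\{N\ge2r\}$.

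Given $x$ and $G$, the parts of the embedding before and after $t$ are independent. The first determines $\Pi_a$, since $t>r+1$. The second determines $N$, which equals $\eta(|u|+1)-|u|-1$ for $k$-Del and $|u|-|\{i:\eta(i)\le|u|\}|$ for $k$-Ins. Hence
$$I(\Pi_a;N\mid X_{a,R})\le H(\mathbb I_G)+\Pr(G^c)H(N\mid G^c)\le H(\mathbb I_G)+\mathbb E[(N+1)\mathbb I_{N\ge2r}],$$
where the last step encodes $N$ in unary. By Lemma 1, both $\Pr(G^c)$ and the last expectation are $O(\delta^{2r})$. This gives the required bound. ∎

## References

[1] S. Singhvi, O. Sabary, D. Bar-Lev and E. Yaakobi, "Conditional entropies of $k$-deletion/insertion channels," *IEEE Trans. Inf. Theory*, vol. 71, no. 9, pp. 6503–6516, 2025. arXiv:2407.10026.

[2] A. Atashpendar, M. Beunardeau, A. Connolly, R. Géraud, D. Mestel, A. W. Roscoe and P. Y. A. Ryan, "From clustering supersequences to entropy minimizing subsequences for single and double deletions," arXiv:1802.00703.

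[3] A. Atashpendar, D. Mestel, A. W. Roscoe and P. Y. A. Ryan, "A proof of entropy minimization for outputs in deletion channels via hidden word statistics," arXiv:1807.11609.

[4] H. Ma and W. Zhang, "Maximal input entropy for binary two-deletion and two-insertion channels," arXiv:2611.01064.

[5] Y. Liron and M. Langberg, "A characterization of the number of subsequences obtained via the deletion channel," arXiv:1202.1644.

[6] Y. Kanoria and A. Montanari, "Optimal coding for the deletion channel with small deletion probability," arXiv:1104.5546.

[7] M. Lothaire, *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.

[8] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, pp. 494–505, 1978.

[9] V. L. Pokrovsky and G. V. Uimin, "On the properties of monolayers of adsorbed atoms," *J. Phys. C*, vol. 11, pp. 3535–3549, 1978.

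[10] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, pp. 543–556, 1985.

[11] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, pp. 930–938, 1962.
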